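\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{xcolor}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FG}{\mathbb{F}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\car}{\operatorname{car}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Almost-Sure LTL Verification over All Hysteresis Designs Is
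$\Pi^1_1$-Complete for Planar Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether complete certificates for linear temporal logic (LTL) on stochastic differential equations can be made independent of the hysteresis that labels the trajectories. Kordabad, Majumdar, Mamduhi, and Soudjani gave complete certificates for each fixed choice of switching sets. We ask for probability one under every choice that reproduces the intended labels at distance $\rho$ or more from their boundaries. Inside this band, a label may switch on either side of its boundary. For planar Brownian motion and every positive rational $\rho\le1/8$, we prove that this problem is $\Pi^1_1$-complete. The propositions are fixed, their regions are half-planes, a strip and periodic unions of strips, and the \emph{next} operator is not needed. The lower bound holds for every nondegenerate recurrent diffusion in dimension at least two. It excludes every sound and complete certificate system with arithmetical conditions on countably many real parameters. For planar Brownian motion, some formula holds almost surely under every computable choice with $\rho=1/8$, yet fails on every trajectory under other choices with arbitrarily small $\rho$. The problem is already undecidable for partitions of the plane into finitely many sectors. In dimension one, it is decidable for nondegenerate recurrent diffusions and eventually periodic rational regions. Two examples illustrate the underlying topological obstruction.
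\end{abstract}

\begin{IEEEkeywords}
Certificates, Hysteresis, Linear temporal logic, Robustness, Stochastic differential equations, Undecidability, Verification.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{diffusion} that reaches the boundary of a region typically crosses it infinitely often in an arbitrarily short time. Its trajectory then has no first change of label, and linear temporal logic (LTL) has no word to read. Hysteresis restores the word, but it introduces switching sets that belong neither to the stochastic differential equation (SDE) nor to the intended requirement. We ask whether almost-sure satisfaction can be certified for all sufficiently accurate switching sets at once.

In discrete time, almost-sure termination of probabilistic programs has proof rules that are complete relative to arithmetic~\cite{majumdar2025sound}. Complete rules are also available for reachability on general state spaces~\cite{labbadi2026formal} and for almost-sure Streett conditions on countable ones~\cite{abate2026complete}. In continuous time, drift and variant functions characterize almost-sure reachability of bounded open sets~\cite{kordabad2026almost}. Kordabad, Majumdar, Mamduhi, and Soudjani~\cite{source} treat all of LTL. They give each proposition a closed activation set and a disjoint closed deactivation set, and they prove that a formula holds almost surely from a given state exactly when a certificate exists~\cite[Thm.~6(c)]{source}.

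We call such a choice of switching sets a \emph{design}. The theorem of~\cite{source} fixes one design, and the conclusion of that paper lists the dependence on this choice among its limitations. The paper also constructs a design that agrees with the intended labels outside a band around their boundaries, and it compares the band to the margin of robust semantics~\cite{fainekos2009robustness}. This suggests a stronger theorem, in which one certificate covers every design that is correct outside the band. Such a certificate would remain valid for any sensors of the stated accuracy. We show that this strengthening is impossible for a very wide class of certificates, already for planar Brownian motion.

The closest negative results come from topology. Gafni and Koutsoupias~\cite{gafni1999three} and Herlihy and Rajsbaum~\cite{herlihy1997decidability} proved that solvability of distributed tasks is undecidable by encoding the contractibility of loops, and we borrow this idea. Franek and Kr\v{c}\'al~\cite{franek2015robust} related robust solvability of equations to the extension of continuous maps. Their problem is undecidable in high dimension and decidable on two-dimensional complexes. Undecidability beyond the arithmetical hierarchy is known for tilings with a recurrence condition~\cite{harel1986effective}. None of these results concerns labels with memory or satisfaction with probability one. We are not aware of an earlier lower bound for verification over all designs.

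Two difficulties arise. First, a hysteretic label depends on the path, and its switching sets are arbitrary closed sets, parts of which the diffusion may never hit. A design might therefore avoid a topological obstruction by using its memory or by hiding a defect in an event of probability zero. We prove that, for a suitable formula, it can do neither. Second, a single contractibility question is only recursively enumerable. To leave the arithmetical hierarchy, we chain infinitely many such questions along one boundary line, so that a design refuting the formula must describe an infinite branch of a computable tree.

We prove the following results for nondegenerate recurrent diffusions.
\begin{itemize}
\item A correspondence between designs whose label almost surely never jumps and continuous maps into a finite complex (Lemma~\ref{lem:follow} and Theorem~\ref{thm:map}).
\item In dimension at least two, undecidability for a fixed formula and finite partitions into sectors (Theorem~\ref{thm:junction}), and $\Pi^1_1$-hardness for fixed half-planes and periodic strips (Theorem~\ref{thm:main}). Both persist as the band shrinks.
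\item For planar Brownian motion, a matching upper bound and a formula that only noncomputable designs refute (Theorem~\ref{thm:exact}).
\item In dimension one, decidability for all of LTL and eventually periodic rational regions (Theorem~\ref{thm:line}).
\end{itemize}

Section~\ref{sec:preliminaries} states the model and the problem. Section~\ref{sec:maps} relates designs to continuous maps, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:line} treats the line, Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} lists what remains open. All proofs are deferred to the Appendix.

\section{Preliminaries and Problem Formulation}
\label{sec:preliminaries}

This section fixes the class of diffusions, recalls the hysteretic label of~\cite{source}, and poses the verification problem over all designs.

\subsection{Stochastic System Model}

Let $X$ solve $\dd X_t=f(X_t)\,\dd t+g(X_t)\,\dd W_t$ in $\R^n$, where $f$ and $g$ are locally Lipschitz with linear growth. Then $X$ is a continuous strong Markov process. Its law from $x$ is $\Pr_x$, and its filtration is $(\mathcal F_t)$. The next assumption is in force throughout the paper.

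\begin{assumption}[Nondegeneracy and Recurrence]
\label{ass:sde}
\mbox{}
\begin{enumerate}
\item[(N)] For every connected open set $O$, every $x\in O$ and every $t>0$, the measure $\Pr_x(X_t\in\cdot\,,\ X_s\in O\text{ for all }s\le t)$ has the same null sets as Lebesgue measure on $O$.
\item[(R)] For every $x$ and every Borel set $E$ of positive Lebesgue measure, $\int_0^\infty\one_E(X_t)\,\dd t=\infty$ holds $\Pr_x$-almost surely.
\end{enumerate}
\end{assumption}

Brownian motion satisfies (N)~\cite[Ch.~2]{chung1995brownian}, and it satisfies (R) for $n\le2$~\cite[Ch.~X]{revuz1999continuous}. The Ornstein--Uhlenbeck process $\dd X_t=-X_t\,\dd t+\dd W_t$ satisfies both conditions in every dimension, by Girsanov's theorem and the ergodic theorem.

\subsection{Hysteretic Labels and Designs}

Let $\AP$ be a finite set of propositions and $\Sigma=2^{\AP}$. A design $\D$ assigns to each $a\in\AP$ two disjoint closed sets $A^1_a$ and $A^0_a$. A letter $h$ is \emph{consistent} with $x$ if $x$ lies outside
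\[
B_h=\textstyle\bigcup_{a\notin h}A^1_a\cup\bigcup_{a\in h}A^0_a .
\]
The label $\Lambda_t$ starts from a consistent letter and keeps its value $h$ until the trajectory reaches $B_h$. At that point it switches on every $a$ with $X_t\in A^1_a$ and switches off every $a$ with $X_t\in A^0_a$. On every continuous trajectory, $\Lambda_t$ is consistent with $X_t$ and switches finitely often on bounded intervals~\cite[Thm.~2]{source}. The pair $(X,\Lambda)$ is a Markov process.

The trace $\tr(\Lambda)$ lists the successive letters and repeats the last one if switching stops. An LTL formula \emph{holds at time $t$} if the trace of $(\Lambda_{t+s})_{s\ge0}$ satisfies it. These traces are exactly the suffixes of $\tr(\Lambda)$. A letter also denotes the formula that specifies it. We write $p_x(\D,\varphi)$ for the probability that $\tr(\Lambda)\models\varphi$ when $X_0=x$ and $\Lambda_0=\{a:x\in A^1_a\}$.

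The intended meaning of $a$ is a truth set $A_a\subseteq\R^n$. For $\rho>0$, its \emph{cores} are
\begin{align*}
A^{1,\rho}_a&=\{x:\dist(x,A_a^c)\ge\rho\},\\
A^{0,\rho}_a&=\{x:\dist(x,A_a)\ge\rho\},
\end{align*}
and its band is the complement of their union.

\begin{definition}[Design with Tolerance $\rho$]
A $\rho$-design is a design with $A^1_a\supseteq A^{1,\rho}_a$ and $A^0_a\supseteq A^{0,\rho}_a$ for every $a\in\AP$.
\end{definition}

Equality gives the \emph{band design} of~\cite[Lemma~4]{source}. A $\rho$-design is a $\rho'$-design for every $\rho'\ge\rho$, and its label satisfies
\begin{equation}
\begin{aligned}
a\in\Lambda_t&\ \Rightarrow\ \dist(X_t,A_a)<\rho,\\
a\notin\Lambda_t&\ \Rightarrow\ \dist(X_t,A_a^c)<\rho.
\end{aligned}
\label{eq:faithful}
\end{equation}

\begin{remark}
\label{rem:sides}
\upshape
We do not require $A^1_a\subseteq A_a$ or $A^0_a\subseteq A_a^c$. These inclusions are assumed in~\cite[Thm.~2(c)]{source}, but not in the completeness theorem~\cite[Thm.~6(c)]{source}. Every $\rho$-design satisfies them for the set $(A_a\cup A^1_a)\setminus A^0_a$, which differs from $A_a$ only in the band. Thus, $\rho$ bounds both the hysteresis and the error in locating the boundary. Our lower bounds use this freedom.
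\end{remark}

\subsection{Design-Independent Verification Problem}

\noindent\fcolorbox{black!35}{black!6}{%
\begin{minipage}{\dimexpr\columnwidth-2\fboxsep-2\fboxrule\relax}
\begin{problem}[Design-Independent Verification]
\label{prob:main}
Fix the SDE. Given an initial state $x$, truth sets $(A_a)_{a\in\AP}$, a tolerance $\rho>0$ and an LTL formula $\varphi$, decide or certify that $p_x(\D,\varphi)=1$ for every $\rho$-design $\D$. We then call $\varphi$ \emph{$\rho$-valid} at $x$.
\end{problem}
\end{minipage}}
\medskip

A relation on integers and sets of integers is \emph{arithmetical} if it is definable with quantifiers over integers only. It is $\Sigma^1_1$ if it has the form ``there is $d\subseteq\N$ such that $Q$'' with $Q$ arithmetical, $\Pi^1_1$ if its complement is $\Sigma^1_1$, and $\Delta^1_1$ if it is both. The $\Delta^1_1$ subsets of $\N$ are called hyperarithmetical. They include all computable sets and the set of true sentences of arithmetic. Hardness refers to computable many-one reductions.

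\section{Hysteretic Labels and Continuous Maps}
\label{sec:maps}

We now introduce a formula that detects jumps of the label, and we show that designs without jumps correspond to continuous maps.

\subsection{Colors and Jumps}

Let $M$ be a finite simplicial complex of dimension at most two. We place its vertices at the unit vectors of a coordinate space with the norm $\lVert\cdot\rVert_\infty$, and we identify complexes with their underlying spaces. For $c\in M$, the carrier $\car(c)$ is the smallest closed simplex of $M$ that contains $c$. Its vertices are those at which $c$ has a positive coordinate.

Let $M'$ be a subdivision of $M$ whose edges are shorter than $1/9$. The sixth barycentric subdivision is one, since $(2/3)^6<1/9$. The vertices of $M'$ form the set $C$ of \emph{colors}. Two colors are \emph{near} if they are equal or adjacent in $M'$. We write $u_c:M\to[0,1]$ for the barycentric coordinate of the color $c$ in $M'$.

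Every color is a proposition. The set $\AP$ may contain further propositions, one of which may be a \emph{mask} $a_+$ associated with a vertex $v_+$ of $M$. A letter is masked if it contains $a_+$. The colors of a letter are
\[
\col(h)=\begin{cases}\{v_+\},&h\text{ masked},\\ h\cap C,&\text{otherwise}.\end{cases}
\]
A pair of letters $(h,h')$, possibly equal, is \emph{admissible} if both color sets are nonempty and any two colors of $\col(h)\cup\col(h')$ are near. Let
\[
\jump=\bigvee_{(h,h')\text{ not admissible}}h\wedge(h\Until h').
\]
A trace satisfies $\Diamond\jump$ exactly when two of its consecutive letters form a pair that is not admissible.

\subsection{From Maps to Designs}

A design \emph{follows} a continuous map $F:\R^n\to M$ if, for every $x$ and every letter $h$ consistent with $x$,
\begin{equation}
\varnothing\ne\col(h)\subseteq\{c\in C:u_c(F(x))>1/6\}.
\label{eq:follow}
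\end{equation}
Every point of $M$ has $u_c\ge1/3$ for some $c$. Without a mask, the sets
\begin{equation}
A^1_c=\{u_c\circ F\ge1/3\},\qquad A^0_c=\{u_c\circ F\le1/6\}
\label{eq:design}
\end{equation}
therefore give a design that follows $F$.

\begin{lemma}[Absence of Jumps]
\label{lem:follow}
If a design follows a continuous map, then $\Diamond\jump$ fails on every continuous trajectory.
\end{lemma}

\subsection{From Designs to Maps}

A \emph{reset ball} of a design is an open ball that lies, for every proposition, inside one of its two switching sets. Only one letter is consistent with its points. We write $\Pr_*$ for the law of $(X,\Lambda)$ when $X_0$ is uniform on a fixed reset ball.

\begin{lemma}[Restart]
\label{lem:restart}
Let $\D$ have a reset ball and let $\psi$ be an LTL formula. If $p_x(\D,\Diamond\psi)<1$ for some $x$, then $\Pr_*(\Diamond\psi)=0$.
\end{lemma}

A letter $h$ is \emph{attained in} an open set $O$ if $\Pr_*(X_t\in O,\Lambda_t=h)>0$ for some $t\ge0$. It is \emph{attained at} $y$ if it is attained in every open neighborhood of $y$.

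\begin{theorem}[Continuous Selection]
\label{thm:map}
Let $\D$ be any design with a reset ball and $\Pr_*(\Diamond\jump)=0$. Then there is a continuous map $F:\R^n\to M$ with the following property. At every $y\in\R^n$, some letter $h$ is attained such that $\col(h)\ne\varnothing$ and $F(y)\in\car(c)$ for every $c\in\col(h)$.
\end{theorem}

No regularity of the switching sets is needed. The idea is to send the diffusion from $y$ to the nearest activation set that it can hit. No color switches on along the way, and near the endpoint no proposition can switch twice. The colors at $y$ are therefore within three edges of a color that depends on $y$ alone, whatever the history was.

\section{Lower Bounds for Design-Independent Verification}
\label{sec:lower}

In this section, $n\ge2$. Every truth set depends only on the coordinates $x_1$ and $x_2$, and we describe it as a subset of the plane.

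\subsection{Finite Partitions}
\label{subsec:junction}

Let $M$ be connected and let $\AP=C$, without a mask. Let $\gamma=c_0c_1\cdots c_{N-1}c_0$, with $N\ge3$, be a closed edge walk in $M'$ that visits every color. Cut the plane by $N$ rays from the origin into half-open sectors $S_0,\dots,S_{N-1}$ in cyclic order, and assign the origin to $S_0$. The truth set $A_c$ is the union of the sectors $S_j$ with $c_j=c$.

\begin{theorem}[Contractibility at a Junction]
\label{thm:junction}
For these truth sets, every $x$ and every $\rho>0$:
\begin{enumerate}
\item[(a)] If $\gamma$ is not contractible in $M$, then $\Diamond\jump$ is $\rho$-valid at $x$.
\item[(b)] If $\gamma$ is contractible, then under some $\rho$-design $\Diamond\jump$ fails on every continuous trajectory.
\item[(c)] For a suitable fixed $M$, and hence a fixed formula, Problem~\ref{prob:main} is undecidable when the input is such a partition with rational rays.
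\end{enumerate}
\end{theorem}

\subsection{Periodic Regions}
\label{subsec:periodic}

We next fix the propositions and their truth sets and vary only the formula. Let
\begin{equation}
\begin{gathered}
H=\{x_2\ge0\},\qquad E_*=\{\lvert x_1\rvert\le\tfrac14\},\\
E_j=\bigcup_{k\in j+3\Z}\{k-\tfrac14\le x_1\le k+\tfrac54\},\quad j=0,1,2.
\end{gathered}
\label{eq:regions}
\end{equation}

\begin{theorem}[$\Pi^1_1$-Hardness]
\label{thm:main}
There are a finite set $\AP$ with truth sets among $H,H^c,E_*,E_0,E_1,E_2$, a $\Sigma^1_1$-hard set $I$ of positive integers, and a computable sequence $(\varphi_m)_{m\ge1}$ of formulas without \emph{next}, such that the following holds for every SDE with $n\ge2$ that satisfies Assumption~\ref{ass:sde}, every $x$ and every $\rho\in(0,1/8]$:
\begin{enumerate}
\item[(a)] If $m\notin I$, then $\varphi_m$ is $\rho$-valid at $x$.
\item[(b)] If $m\in I$, then under some $\rho$-design $\varphi_m$ fails on every continuous trajectory.
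\item[(c)] Under the band design, every $\varphi_m$ holds almost surely.
\end{enumerate}
\end{theorem}

Thus, the infimum of $p_x(\D,\varphi_m)$ over all $\rho$-designs is $0$ or $1$, and it does not depend on $\rho\in(0,1/8]$. Neither approximating this value nor letting $\rho$ tend to zero makes the problem easier.

The construction has three steps. The first encodes infinite branches of trees by homomorphisms of groups.

\begin{lemma}[Chains of Group Elements]
\label{lem:groups}
There are a finitely generated group $P$, finitely generated subgroups $P_0,P_1\le P$, an element $f^*\in P$, a finitely presented group $G$ and homomorphisms $\alpha,\beta:P\to G$ with the following property. The set $I$ of all $m\ge1$ for which some sequence $(f_k)_{k\in\Z}$ in $P$ satisfies
\begin{equation}
\beta(f_k)=\alpha(f_{k+1})\ \text{for all }k,\quad f_0\in P_0,\quad f_m\in P_1f^*
\label{eq:chain}
\end{equation}
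is $\Sigma^1_1$-hard.
\end{lemma}

The second step turns these homomorphisms into a complex. Superscripts of $\Theta$ and subscripts of $M$, $E$ and $z$ are read modulo $3$. A \emph{crossing} is a path from $v_-$ to $v_+$.

\begin{lemma}[The Target Complex]
\label{lem:complex}
There is a finite two-dimensional simplicial complex $M$ with subcomplexes $M_0,M_1,M_2$ and distinct vertices $v_-,v_+$ that lie in all three. Each crossing in $\Theta^j=M_{j-1}\cap M_j$ has a value in $P$, and:
\begin{enumerate}
\item[(a)] Every element of $P$ is the value of a crossing in $\Theta^j$. There are subcomplexes $\Theta^j_0,\Theta^j_1\subseteq\Theta^j$ whose crossings have exactly the values $P_0$ and $P_1f^*$, respectively.
\item[(b)] A crossing of value $f$ in $\Theta^j$ and a crossing of value $f'$ in $\Theta^{j+1}$ are homotopic in $M_j$ with fixed endpoints if and only if $\beta(f)=\alpha(f')$.
\end{enumerate}
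\end{lemma}

The third step defines the formulas. The propositions are the colors of this complex, a mask $a_+$ for $v_+$, and $z_*,z_0,z_1,z_2$. The color $v_-$ has the truth set $H^c$. The mask and all other colors have the truth set $H$. The truth sets of $z_*$ and $z_j$ are $E_*$ and $E_j$. For a subcomplex $L$, let $\out(L)$ be the disjunction of the letters $h$ with $\col(h)\not\subseteq L$. Define
\[
r_0=z_*,\qquad r_{k+1}=z_{k+1}\wedge\bigl(z_k\Until(z_k\wedge r_k)\bigr),
\]
and
\begin{equation}
\begin{aligned}
\varphi_m=\Diamond\Bigl(&\jump\vee\textstyle\bigvee_{j=0}^2\bigl(z_j\wedge\out(M_j)\bigr)\\
&\vee\bigl(r_0\wedge\out(\Theta^0_0)\bigr)\vee\bigl(r_m\wedge\out(\Theta^m_1)\bigr)\Bigr).
\end{aligned}
\label{eq:formula}
\end{equation}
The formula $r_k$ recognizes the line $x_1=k$ by counting strips on a later journey to $E_*$.

\begin{lemma}[Locating a Vertical Line]
\label{lem:locate}
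For every $\rho$-design with $\rho\le1/8$ and every $k\ge0$:
\begin{enumerate}
\item[(a)] On every continuous trajectory, if $r_k$ holds at time $t$, then $X_t\in\{\lvert x_1-k\rvert<3/8\}$.
\item[(b)] From every state in $\{\lvert x_1-k\rvert<1/8\}$ and every consistent letter, $r_k$ holds with positive probability.
\end{enumerate}
\end{lemma}

A design that refutes $\varphi_m$ must therefore draw a crossing on each line $x_1=k$ and a homotopy between consecutive crossings. The values of these crossings solve~\eqref{eq:chain}.

\subsection{Consequences for Certificates}
\label{subsec:consequences}

From now on, the propositions are those of Theorem~\ref{thm:main}. A \emph{certificate system} is a $\Sigma^1_1$ relation between formulas $\varphi$ and sets $d\subseteq\N$, read as ``$d$ codes a certificate for $\varphi$''. One such set can code countably many real constants, continuous functions and closed sets, none of which needs to be computable. The definition covers all arithmetical conditions on these data. It also covers finite proofs that may cite any true sentence of arithmetic, as in~\cite{majumdar2025sound}.

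\begin{corollary}[No Complete Certificates]
\label{cor:certificates}
For every SDE with $n\ge2$ that satisfies Assumption~\ref{ass:sde}, every $x$ and every $\rho\in(0,1/8]$, no certificate system is both sound and complete for $\rho$-validity at $x$.
\end{corollary}

One can still demand a separate certificate of~\cite{source} for every design. That rule is sound and complete, but it contains a universal quantifier over closed sets. The corollary shows that such a quantifier cannot be avoided.

A \emph{code} of a design lists, for each switching set, a family of rational open balls whose union is its complement. A design is computable, or hyperarithmetical, if it has such a code.

\begin{theorem}[Exact Complexity for Brownian Motion]
\label{thm:exact}
Let $X$ be planar Brownian motion started at the origin.
\begin{enumerate}
\item[(a)] For every rational $\rho\in(0,1/8]$, the set of $\rho$-valid LTL formulas is $\Pi^1_1$-complete. So is the set of formulas that are $\rho$-valid for some $\rho>0$.
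\item[(b)] Some $\varphi_m$ holds almost surely under every hyperarithmetical $1/8$-design, although for every $\rho>0$ it fails on every continuous trajectory under some $\rho$-design.
\end{enumerate}
\end{theorem}

By~\cite[Thm.~6(c)]{source}, the formula in (b) has a certificate for every computable $1/8$-design. Its negation is a safety requirement that designs of arbitrarily small tolerance can enforce, but no computable $1/8$-design can.

\section{Decidability in Dimension One}
\label{sec:line}

The lower bounds are sharp in the dimension. We call $A\subseteq\R$ an \emph{eventually periodic rational set} if it is a locally finite union of intervals with rational endpoints and is periodic, with a rational period, on each side of some bounded interval. Such a set has a finite description. The one-dimensional counterparts of~\eqref{eq:regions} are of this form.

\begin{theorem}[Decidability on the Line]
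\label{thm:line}
Let $n=1$. Problem~\ref{prob:main} is decidable for eventually periodic rational truth sets, rational $x$ and $\rho$, and arbitrary LTL formulas. The answer is the same for all SDEs that satisfy Assumption~\ref{ass:sde}.
\end{theorem}

On the line, only the order of the switching points matters. A design is then a bi-infinite word, and the quantifier over designs becomes a quantifier of monadic second-order logic (MSO).

\section{Examples}
\label{sec:examples}

Both examples apply Theorem~\ref{thm:junction} to planar Brownian motion.

\subsection{A Sector Detector}

Divide the plane into $30$ equal sectors, with one proposition for each. We require that some sector is always reported, and that any two sectors reported in the same letter or in consecutive letters are equal or adjacent. Let $M$ be the boundary of a triangle, and cut each side into ten edges of length $1/10$. Then $M'$ is a cycle of $30$ colors, the requirement is $\neg\Diamond\jump$, and $\gamma$ goes once around $M$. By Theorem~\ref{thm:junction}(a), the requirement fails almost surely under every $\rho$-design, however large $\rho$ is. This happens although the diffusion almost surely never hits the common vertex of the sectors at a positive time.

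\subsection{Doubling a Partition}

Let $M$ triangulate the projective plane, and let $\gamma$ visit every color and represent the nontrivial element of $\pi_1(M)=\Z/2\Z$. For the partition defined by $\gamma$, every $\rho$-design jumps almost surely. Now compress the partition into a half-plane and repeat it in the other half. The new partition has the same pairs of neighboring regions, but its walk is $\gamma\gamma$, which is contractible. By Theorem~\ref{thm:junction}(b), it has for every $\rho>0$ a $\rho$-design that never jumps.

\section{Conclusion}
\label{sec:conclusion}

Complete certificates for LTL exist for each fixed hysteresis design~\cite{source}. For nondegenerate recurrent diffusions, passing to all designs of a given tolerance gives a decidable problem on the line and a $\Pi^1_1$-hard problem from dimension two on, for the eventually periodic regions considered here. For planar Brownian motion the lower bound is exact, and testing all computable designs can give the wrong answer.

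Two cases remain open. The $\Pi^1_1$ lower bound uses periodic regions, and for finitely many polygons we prove only undecidability. Our refuting designs also use both sides of each boundary (Remark~\ref{rem:sides}), so the results do not settle the problem restricted to $A^1_a\subseteq A_a$ and $A^0_a\subseteq A_a^c$.

\appendix

The proofs use the following published results.
\begin{enumerate}
\item[(F1)] Some finitely presented group has an undecidable word problem (Novikov and Boone)~\cite[Ch.~12]{rotman1995groups}.
\item[(F2)] If $B$ is a subgroup of $L$, then $L$ embeds in $\langle L,t\mid tbt^{-1}=b,\ b\in B\rangle$, and for $g\in L$ we have $tgt^{-1}\in L$ only if $g\in B$ (Britton)~\cite[Ch.~11]{rotman1995groups}.
\item[(F3)] A finitely generated group with a recursively enumerable set of relations embeds in a finitely presented group (Higman)~\cite{higman1961subgroups}.
\item[(F4)] There is a uniformly computable sequence of trees $T_e$ of finite sequences of integers such that $\{e:T_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete. No $\Sigma^1_1$-hard set is $\Pi^1_1$ (Kleene)~\cite[Ch.~16]{rogers1967theory}.
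\item[(F5)] Let $\mu$ be the fair coin measure on $2^\N$. If $Q(\omega,d,k)$ is $\Pi^1_1$, then $\mu\{\omega:Q(\omega,d,k)\}>r$ is a $\Pi^1_1$ relation in $d$, $k$ and the rational number $r$ (Sacks and Tanaka)~\cite{kechris1973measure}.
\item[(F6)] If $Q(d,m)$ is $\Pi^1_1$, then so is ``$Q(d,m)$ for some hyperarithmetical $d$'' (Kleene)~\cite[4D.3]{moschovakis2009descriptive}. The class $\Pi^1_1$ is also closed under integer quantifiers and universal set quantifiers.
\item[(F7)] The MSO theory of $(\N,<)$ is decidable (B\"uchi)~\cite{thomas1997languages}. By folding $\Z$ at the origin, so is that of $(\Z,<,0)$.
\end{enumerate}

\subsection{Proofs of Section~\ref{sec:maps}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:follow}]
All color sets in the trace are nonempty by~\eqref{eq:follow}. Suppose that the label switches from $h$ to $h'$ at time $t$. Apply~\eqref{eq:follow} at $t$ and at times increasing to $t$. By continuity, $u_c(F(X_t))\ge1/6$ for every $c\in\col(h)\cup\col(h')$. These colors are vertices of one simplex of $M'$, so they are pairwise near. The same holds for a final letter that is repeated.
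\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:restart}]
Suppose that $\Pr_*(\Diamond\psi)>0$. Then, for some $\varepsilon>0$, the set $E$ of points $y$ of the reset ball with $p_y(\D,\Diamond\psi)\ge\varepsilon$ has positive Lebesgue measure. Start from any $x$, and let $Y_t$ be a right-continuous version of the conditional probability of $\Diamond\psi$ given $\mathcal F_t$. If $\Diamond\psi$ holds at time $t$, it holds at time $0$. Since the letter is determined on $E$, the Markov property gives $Y_t\ge\varepsilon\one_E(X_t)$ almost surely for each $t$. By Fubini's theorem, almost surely this holds for almost every $t$. By (R), $\limsup_{t\to\infty}Y_t\ge\varepsilon$ almost surely. By L\'evy's zero-one law, $Y_t$ converges to the indicator of $\Diamond\psi$. Hence, $p_x(\D,\Diamond\psi)=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:map}]
\emph{Removing the parts that are never hit.}
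Let $A$ be a switching set. Call an open ball $B$ null if, from every point of $B$, almost surely $X$ does not visit $A$ at a positive time before leaving $B$. Let $A'$ be the closed set obtained from $A$ by removing all null balls. It contains the interior of $A$.

Countably many null balls cover $A\setminus A'$. If $X_t\in A\cap B$ for some $t>0$, then $X$ stays in $B$ on $[s,t]$ for some rational $s<t$. By the Markov property at $s$, this has probability zero when $B$ is null. Thus, from every initial state, almost surely $X$ does not visit $A\setminus A'$ at a positive time. The set $A'$ has the following property.
\begin{enumerate}
\item[(H)] If an open ball $B$ meets $A'$, then from every point of $B$, with positive probability, $X$ visits $A'$ before leaving $B$.
\end{enumerate}
Indeed, let $E$ be the set of points of $B$ from which, with positive probability, $A$ is visited at a positive time before $B$ is left. Since $B$ is not null, from some point such a visit occurs after some fixed time $s>0$ with positive probability. By the Markov property at $s$ and (N), $E$ has positive Lebesgue measure. By (N) again, from every point of $B$, with positive probability $X$ stays in $B$ up to time $1$ and $X_1\in E$. The visit that can follow is almost surely a visit to $A'$, which proves (H).

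We replace every switching set $A$ by $A'$ and keep the initial letter. This changes the label only on an event of probability zero, so the attained letters do not change.

\emph{Reference colors.}
Let $Z$ be the union of the activation sets of the colors and of the mask. It is closed. It contains the reset ball, because the letter of that ball has a color. For $p\in Z$, choose an open ball $B(p)$ centered at $p$ that meets only those switching sets that contain $p$.

For $y\in\R^n$, choose a point $p\in Z$ nearest to $y$. If $y\in Z$, let $N_y=B(y)$. Otherwise, let $N_y$ be the open ball with center $y$ and $p$ on its boundary, which is disjoint from $Z$ and meets $B(p)$. If $p\in A^1_{a_+}$, let $a(y)=a_+$ and $c(y)=v_+$. Otherwise, let $a(y)=c(y)$ be a color whose activation set contains $p$. We claim that
\begin{equation}
\lVert c-c(y)\rVert_\infty<1/3
\label{eq:close}
\end{equation}
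whenever an unmasked letter $h$ is attained in $N_y$ and $c\in\col(h)$.

Choose $t$ with $\Pr_*(X_t\in N_y,\Lambda_t=h)>0$. Let $t'=t$ if $y\in Z$ and $t'=t+1$ otherwise. By (N), (H) and the Markov property, the following occur together with positive probability:
\begin{itemize}
\item $\Lambda_t=h$, and $X$ stays in $N_y$ on $[t,t']$;
\item $X$ stays in $B(p)$ on $[t',\tau]$, where $\tau<\infty$ is the first time from $t'$ on with $X_\tau\in A^1_{a(y)}$.
\end{itemize}
Fix such a trajectory on which $\Diamond\jump$ fails. Let $h=g_0,g_1,\dots,g_k$ be its successive letters on $[t,\tau]$. The mask is not switched on before $\tau$, and it is switched on at $\tau$ exactly when $a(y)=a_+$. Hence, $g_0,\dots,g_{k-1}$ are unmasked and $c(y)\in\col(g_k)$.

If $\col(g_k)\subseteq\col(h)$, then $c$ is near $c(y)$. Otherwise, let $j\ge1$ be the least index with $\col(g_j)\not\subseteq\col(h)$. Choose $d\in\col(g_j)\setminus\col(h)$ and $e\in\col(g_{j-1})\subseteq\col(h)$. By admissibility, $c$ is near $e$ and $e$ is near $d$. If $j=k$, then $d$ is near $c(y)$. If $j<k$, then the proposition $d$ was switched on at a point of $Z$, hence after $t'$ and inside $B(p)$. So $p\in A^1_d$, and $B(p)$ does not meet $A^0_d$. Therefore, $d\in\col(g_{k-1})$, and again $d$ is near $c(y)$. In all cases, $c$ and $c(y)$ are joined by at most three edges of $M'$, which proves~\eqref{eq:close}.

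\emph{The unmasked region.}
By (N), some letter is attained in every nonempty open set. Since $\Sigma$ is finite, some letter is attained at every point. Attained letters have nonempty color sets. Let $R$ be the set of points at which an unmasked letter is attained. Again by finiteness, $y\in R$ if and only if some unmasked letter is attained in each open neighborhood of $y$. In particular, $R$ is closed. Without a mask, $R=\R^n$.

Let $y\in R\setminus A^1_{a_+}$. Then $N_y$ does not meet $A^1_{a_+}$, and an unmasked letter is attained in $N_y$. By (N), the trajectory can continue inside $N_y$ into any nonempty open subset of $N_y$, with the mask still off. Hence, $N_y\subseteq R$. It follows that $c(y)=v_+$ for every $y\in R$ such that $N_y\not\subseteq R$.

\emph{The map.}
We finish with the usual nerve construction. For $y\in R$, assign to $N_y$ a vertex $v(y)$ of $M$ at which $c(y)$ has a coordinate of at least $1/3$. Assign $v_+$ to the open set $R^c$ if it is nonempty. Take a locally finite partition of unity $(\psi_i)$ subordinate to this open cover, and put $F=\sum_i\psi_iv_i$, where $v_i$ is the vertex assigned to the set that carries $\psi_i$. This map is continuous.

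Let $z\in R$, let $h$ be an unmasked letter attained at $z$, and let $c\in\col(h)$. If $\psi_i(z)>0$, then $v_i=v(y)$ for some $y$ with $z\in N_y$, and $h$ is attained in $N_y$. By~\eqref{eq:close}, $c$ has a positive coordinate at $v_i$. Thus, $F(z)\in\car(c)$.

Let $z\notin R$. Every set of the cover that contains $z$ is assigned $v_+$, so $F(z)=v_+$. The letters attained at $z$ are masked, and their only color is $v_+$. Hence, $F$ maps into $M$ and has the stated property.
\end{IEEEproof}

\subsection{Proofs of Section~\ref{sec:lower}}

By~\eqref{eq:faithful}, a letter $h$ attained at $y$ under a $\rho$-design satisfies
\begin{equation}
\begin{aligned}
\dist(y,A_a)>\rho&\ \Rightarrow\ a\notin h,\\
\dist(y,A_a^c)>\rho&\ \Rightarrow\ a\in h.
\end{aligned}
\label{eq:attained}
\end{equation}
We restrict the maps given by Theorem~\ref{thm:map} to the plane of the first two coordinates. Conversely, a map defined on this plane is extended to $\R^n$ by ignoring the other coordinates.

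\begin{IEEEproof}[Proof of Theorem~\ref{thm:junction}]
(a) Suppose that $p_x(\D,\Diamond\jump)<1$ for a $\rho$-design $\D$. A ball deep inside a sector is a reset ball, so Lemma~\ref{lem:restart} and Theorem~\ref{thm:map} give a map $F$. On a circle centered at the origin, let $K_j$ be the closed arc from the bisector of $S_j$ to the bisector of $S_{j+1}$. For a large radius, $K_j$ has distance more than $\rho$ from all other sectors. By~\eqref{eq:attained}, the letters attained on $K_j$ have colors among $c_j$ and $c_{j+1}$. Let $\Delta_j$ be a simplex of $M$ that contains the edge $c_jc_{j+1}$ of $M'$. It contains the carriers of both colors, so $F(K_j)\subseteq\Delta_j$.

Parametrize $\gamma$ on the circle so that $K_j$ runs through the edge $c_jc_{j+1}$. On $K_j$, the straight-line homotopy from $\gamma$ to $F$ stays in $\Delta_j$. Since $F$ extends over the disk, $\gamma$ is contractible.

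(b) Choose $\eta\in(0,\rho/2)$ so small that the closed $\eta$-neighborhoods of the rays are pairwise disjoint outside the open disk of radius $\rho/2$. Outside this disk, define $F$ as follows. Across the neighborhood of the ray between $S_j$ and $S_{j+1}$, it runs through the edge $c_jc_{j+1}$, affinely in the signed distance to the ray. On the rest of $S_j$, it equals $c_j$. On the boundary circle, $F$ traces $\gamma$ with pauses, so it extends continuously over the disk.

We check that~\eqref{eq:design} is a $\rho$-design. Let $\dist(y,A_c)\ge\rho$. The origin lies in the closure of $A_c$, so $y$ is outside the disk. There, $u_c(F(y))>0$ would place $y$ within $\eta$ of $A_c$. Hence, $u_c(F(y))=0$ and $y\in A^0_c$. If $\dist(y,A_c^c)\ge\rho$, the same argument applies to every other color. Then $u_c(F(y))=1$ and $y\in A^1_c$. Lemma~\ref{lem:follow} gives the claim.

(c) Let $M$ triangulate the presentation complex of the group in (F1). From a word in the generators we can compute a closed edge walk in $M'$ that represents it. Prefixing a tour around a spanning tree makes the walk visit every color and preserves its homotopy class. By (a) and (b), $\Diamond\jump$ is $\rho$-valid for the resulting partition exactly when the word does not represent the identity.
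\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:groups}]
\emph{A parent function.}
Take the trees of (F4). Identify the pairs $(e,s)$, where $s$ is a finite sequence, computably with the positive integers. Let $\pi(e,si)=(e,s)$ whenever the one-step extension $si$ lies in $T_e$, and let $\pi=0$ on the rest of $\N$. Call $m$ \emph{extendable} if there is a sequence $m=m_0,m_1,\dots$ with $\pi(m_{k+1})=m_k$ for all $k$. The pair $(e,\varnothing)$ is extendable exactly when $T_e$ has an infinite branch. It therefore suffices to make $I$ the set of extendable positive integers.

\emph{The groups.}
Let $\FG$ be the free group on $\xi$ and $\zeta$. The elements $y_i=\xi^i\zeta\xi^{-i}$, $i\in\N$, freely generate a subgroup $Y$. Define $\theta:Y\to Y$ by $\theta(y_i)=y_{\pi(i)}$, and let
\[
B=\{(\theta(v),v):v\in Y\}\le\FG^2 .
\]
As in~\cite{higman1961subgroups}, we adjoin to $\FG^2$ a letter $t$ that commutes with $B$. The resulting group is finitely generated. Its relations are recursively enumerable, since the pairs $(y_{\pi(i)},y_i)$ generate $B$. By (F3), it embeds in a finitely presented group $K$. By (F2), for $g,g'\in\FG^2$,
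\begin{equation}
tgt^{-1}=g'\text{ in }K\quad\Longleftrightarrow\quad g=g'\in B.
\label{eq:britton}
\end{equation}
Let $P=\FG^5$ and $G=K\times\FG\times\FG$. For $f=(u,v,u',v',w)$, define
\begin{align*}
\beta(f)&=\bigl(t(u,v)t^{-1},\ v,\ \xi^{-1}w\xi\bigr),\\
\alpha(f)&=\bigl((u',v'),\ u,\ w\bigr).
\end{align*}
Let $P_0=\{f:v=w\}$, $P_1=\{f:w=1\}$ and $f^*=(1,1,1,1,\zeta)$. Both subgroups are isomorphic to $\FG^4$.

\emph{The equivalence.}
By~\eqref{eq:britton}, $\beta(f_k)=\alpha(f_{k+1})$ means
\begin{gather*}
(u_k,v_k)=(u'_{k+1},v'_{k+1})\in B,\\
v_k=u_{k+1},\qquad w_{k+1}=\xi^{-1}w_k\xi .
\end{gather*}
Suppose that~\eqref{eq:chain} holds. Then $v_k\in Y$ and $v_k=\theta(v_{k+1})$ for every $k$. Moreover, $w_m=\zeta$, so $v_0=w_0=y_m$. Write each $v_k$ as a reduced word in the basis $(y_i)$. If $y_i^{\pm1}$ occurs in $v_k=\theta(v_{k+1})$, then some $y_{i'}^{\pm1}$ with $\pi(i')=i$ occurs in $v_{k+1}$. Starting from $i=m$ and repeating this step shows that $m$ is extendable.

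Conversely, let $(m_k)_{k\ge0}$ show that $m$ is extendable, and put $m_k=\pi(m_{k+1})$ for $k<0$. Then $v_k=y_{m_k}$, $u_k=v_{k-1}$, $(u'_k,v'_k)=(u_{k-1},v_{k-1})$ and $w_k=\xi^{-k}y_m\xi^k$ solve~\eqref{eq:chain}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:complex}]
Let $S_0$ and $S_1'$ be finite generating sets of $P_0$ and $P_1$ that contain $1$. Put $S_1=S_1'f^*$, and let $S\supseteq S_0\cup S_1$ be a finite generating set of $P$. Let $\Theta$ be the graph with the two vertices $v_-,v_+$ and one arc $e_s$ from $v_-$ to $v_+$ for each $s\in S$. A crossing is homotopic to a unique reduced edge path $e_{s_1}e_{s_2}^{-1}e_{s_3}\cdots e_{s_l}$ with $l$ odd. We define its value as $s_1s_2^{-1}s_3\cdots s_l$. Cancellations do not change this product. Since $1\in S$, every element of $P$ is a value. In the same way, the subgraphs $\Theta_0$ and $\Theta_1$ with arcs indexed by $S_0$ and $S_1$ have exactly the values $P_0$ and $P_1f^*$.

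Take three copies $\Theta^0,\Theta^1,\Theta^2$ of $\Theta$ that share only $v_-$ and $v_+$. The fundamental group of $\Theta^j\cup\Theta^{j+1}$ at $v_-$ is free on the loops
\[
e^j_1(e^{j+1}_1)^{-1},\qquad e^j_s(e^j_1)^{-1},\qquad e^{j+1}_s(e^{j+1}_1)^{-1},
\]
with $s\in S\setminus\{1\}$. To form $M_j$, attach at $v_-$ a new copy of the presentation complex of $G$. Then attach one disk for each of these loops, identifying it with $1$, with a word for $\beta(s)$ and with a word for $\alpha(s)$, respectively. Each disk eliminates one free generator, so $\pi_1(M_j,v_-)=G$.

A crossing of value $f$ in $\Theta^j$, followed by $(e^j_1)^{-1}$, represents $\beta(f)$. A crossing of value $f'$ in $\Theta^{j+1}$, followed by the same arc, represents $\alpha(f')$. This gives (b). In $M=M_0\cup M_1\cup M_2$ we have $M_{j-1}\cap M_j=\Theta^j$, which gives (a). All disks are attached along edge paths, so $M$ has a triangulation in which all these spaces are subcomplexes.
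\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:locate}]
For $k=0$, both claims follow from~\eqref{eq:faithful}. We proceed by induction.

(a) Let $J_l=(l-3/8,l+11/8)$. Two of these intervals meet only if their indices differ by at most one. By~\eqref{eq:faithful}, $z_k$ can be on only when $x_1\in J_l$ for some $l\in k+3\Z$. Suppose that $r_{k+1}$ holds at time $t$. Then there is $t'\ge t$ such that $z_k$ is on throughout $[t,t']$ and $r_k$ holds at $t'$. By induction, $x_1\in J_k$ at time $t'$. By continuity, $x_1\in J_k$ also at time $t$. Since $z_{k+1}$ is on at time $t$, we get $x_1\in J_k\cap J_{k+1}=(k+5/8,k+11/8)$.

(b) In $\{\lvert x_1-(k+1)\rvert<1/8\}$, the proposition $z_{k+1}$ is on. The proposition $z_k$ is on throughout the slab $\{k-1/8<x_1<k+9/8\}$. By (N), with positive probability $X$ stays in this slab up to time $1$ and ends in $\{\lvert x_1-k\rvert<1/8\}$. The Markov property and the induction hypothesis give the claim.
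\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We use the set $I$ of Lemma~\ref{lem:groups} and the formulas~\eqref{eq:formula}.

(a) Suppose that $p_x(\D,\varphi_m)<1$ for a $\rho$-design $\D$. We show that $m\in I$. A ball of radius $1/8$ whose center has $(x_1,x_2)=(1/2,-1)$ is a reset ball. By Lemma~\ref{lem:restart}, $\Pr_*(\varphi_m)=0$. In particular, Theorem~\ref{thm:map} gives a map $F$. Fix $y$, and let $h$ be the letter attained at $y$ that the theorem provides. If $\col(h)$ lies in a subcomplex of $M$, then so does $F(y)$. We apply this in three cases.
\begin{itemize}
\item If $y_2=1$, then $h$ is masked by~\eqref{eq:attained}, so $F(y)=v_+$. If $y_2=-1$, then $\col(h)=\{v_-\}$, so $F(y)=v_-$.
\item If $k\le y_1\le k+1$ for an integer $k$, then $z_k\in h$ by~\eqref{eq:attained}. The letter $h$ occurs with positive probability and $\Pr_*(\varphi_m)=0$, so $\col(h)\subseteq M_k$. Hence, $F(y)\in M_k$.
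\item If $y_1=m$, then $h$ is attained in $\{\lvert x_1-m\rvert<1/8\}$. By Lemma~\ref{lem:locate}(b) and the Markov property, $\Pr_*(\Diamond(h\wedge r_m))>0$. Hence, $\col(h)\subseteq\Theta^m_1$ and $F(y)\in\Theta^m_1$. In the same way, $F(y)\in\Theta^0_0$ if $y_1=0$.
\end{itemize}
Thus, $\gamma_k(s)=F(k,s)$, $s\in[-1,1]$, is a crossing in $M_{k-1}\cap M_k=\Theta^k$. Let $f_k$ be its value. The restriction of $F$ to $[k,k+1]\times[-1,1]$ is a homotopy in $M_k$ from $\gamma_k$ to $\gamma_{k+1}$ with fixed endpoints. By Lemma~\ref{lem:complex}, the sequence $(f_k)$ solves~\eqref{eq:chain}.

(b) Let $(f_k)$ solve~\eqref{eq:chain}. Choose crossings $\gamma_k$ in $\Theta^k$ with values $f_k$, with $\gamma_0$ in $\Theta^0_0$ and $\gamma_m$ in $\Theta^m_1$. Parametrize them on $[-\rho/4,\rho/4]$. Put $F=v_-$ for $x_2\le-\rho/4$ and $F=v_+$ for $x_2\ge\rho/4$. In between, put $F(x)=\gamma_k(x_2)$ for $\lvert x_1-k\rvert\le3/8$. For $k+3/8\le x_1\le k+5/8$, use a homotopy in $M_k$ from Lemma~\ref{lem:complex}(b). The map $F$ is continuous, and $F(x)\in M_k$ whenever $x_1\in J_k$.

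Use the band design for $z_*,z_0,z_1,z_2$, and use~\eqref{eq:design} for the color $v_-$. For the mask and for the colors $c\ne v_-$, let
\begin{align*}
A^1_{a_+}&=\{x_2\ge\rho/2\},\qquad A^0_{a_+}=\{x_2\le\rho/4\},\\
A^1_c&=\{u_c\circ F\ge1/3\}\cup\{x_2\ge\rho\},\\
A^0_c&=\{u_c\circ F\le1/6\}\cap\{x_2\le\rho/2\}.
\end{align*}
Each pair is closed and disjoint. Since $F=v_-$ for $x_2\le-\rho$ and $F=v_+$ for $x_2\ge\rho$, these sets contain the cores.

This $\rho$-design follows $F$. Indeed, a masked letter is consistent only with points where $x_2>\rho/4$, and there $F=v_+$. An unmasked letter is consistent only with points where $x_2<\rho/2$, and there the switching sets of the colors agree with~\eqref{eq:design}.

Fix a continuous trajectory. By Lemma~\ref{lem:follow}, $\jump$ never holds. By~\eqref{eq:follow}, $\out(L)$ is false whenever $F(X_t)$ lies in the subcomplex $L$. If $z_j$ is on, then $x_1\in J_k$ for some $k\in j+3\Z$, so $F(X_t)\in M_j$. If $r_0$ or $r_m$ holds, then Lemma~\ref{lem:locate}(a) places $F(X_t)$ on $\gamma_0$ or $\gamma_m$, respectively. Hence, no disjunct in~\eqref{eq:formula} ever holds.

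(c) By (R), almost surely the trajectory visits $\{x_2\le-\rho\}$ and later $\{x_2\ge\rho\}$. Under the band design, the color set then changes from $\{v_-\}$ to $\{v_+\}$ in one switch. These colors are at distance $1$, so $\Diamond\jump$ holds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:certificates}]
For any certificate system, the set of $m\ge1$ for which $\varphi_m$ has a certificate is $\Sigma^1_1$. If the system were sound and complete, this set would be the complement of $I$ by Theorem~\ref{thm:main}. Then $I$ would be $\Pi^1_1$, contrary to (F4).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
\emph{One design.}
For rational $\rho$, the statement that $d$ codes a $\rho$-design $\D_d$ is arithmetical. Two coded closed sets are disjoint exactly when each square $[-k,k]^2$ is covered by finitely many of their listed balls. A coded set contains a core exactly when each listed ball misses that core, which is decidable for the sets~\eqref{eq:regions} and $H^c$.

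L\'evy's series expresses Brownian motion through a sequence $\omega$ of fair bits. The series is defined and converges locally uniformly on an arithmetical set of full measure, and we use the zero path elsewhere. The resulting path is an arithmetical function of $\omega$. Its membership in a coded closed set at a given real time is arithmetical. By compactness, so is the statement that it avoids such a set on a compact interval with rational endpoints. Hence, it is arithmetical that a given sequence of times and letters is the sequence of switches of the label.

Satisfaction of an LTL formula by a given word is also arithmetical, uniformly in the formula, because one can compute an equivalent deterministic $\omega$-automaton~\cite{thomas1997languages}. The sequence of switches exists and is unique, so we may quantify over it either existentially or universally. Thus, $\tr(\Lambda)\models\varphi$ is a $\Delta^1_1$ relation in $\omega$, the code $d$ and $\varphi$.

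Now apply (F5) to this relation and to its complement. The equality $p_0(\D_d,\varphi)=1$ says that the probability exceeds every rational $r<1$. The inequality $p_0(\D_d,\varphi)<1$ says that the complement has positive probability. Both are therefore $\Pi^1_1$ in $(d,\varphi)$.

(a) Quantifying over all codes of $\rho$-designs shows that $\rho$-validity is $\Pi^1_1$, uniformly in the rational number $\rho$. Validity is preserved when $\rho$ decreases, so validity for some $\rho>0$ adds only a quantifier over rationals. Both sets are $\Pi^1_1$-hard by Theorem~\ref{thm:main}.

(b) Let $I'$ be the set of $m\ge1$ such that $p_0(\D,\varphi_m)<1$ for some hyperarithmetical $1/8$-design $\D$. By (F6), $I'$ is $\Pi^1_1$. By Theorem~\ref{thm:main}(a), $I'\subseteq I$. Since $I$ is not $\Pi^1_1$, there is $m\in I\setminus I'$. Theorem~\ref{thm:main}(b) supplies the refuting designs for this $m$.
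\end{IEEEproof}

\subsection{Proofs of Section~\ref{sec:line}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:line}]
Translate so that $x=0$. The cores are eventually periodic rational sets, and we can compute a rational $\delta>0$ such that their boundaries lie in $\delta\Z$.

\emph{Marked lines.}
A marked line is a locally finite set $\{p_i:i\in\Z\}\supseteq\delta\Z$, listed increasingly with $p_0=0$, in which each point carries, for each $a\in\AP$, the mark $1$, the mark $0$ or no mark. The points of $A^{1,\rho}_a$ must carry $1$, and those of $A^{0,\rho}_a$ must carry $0$. The word of a marked line records, at position $i$, the marks of $p_i$ and whether $p_i\in\delta\Z$. In the latter case we call $i$ a grid position.

The set of these words is effectively MSO-definable over $(\Z,<,0)$. Position $0$ must be a grid position, and there must be infinitely many grid positions on each side. Whether $p_i$ lies in a core depends only on the sign of $i$, on whether $i$ is a grid position, and on the number of grid positions between $0$ and $i$. The dependence on this number is eventually periodic.

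A marked line \emph{represents} a design if its marks record membership in the switching sets and, on every trajectory from $0$, all switches occur at points $p_i$. Every marked line represents a $\rho$-design: add the marked points to the corresponding cores, so that all boundary points of the switching sets are among the $p_i$.

Conversely, every $\rho$-design is represented. For each $a$, call a component of $\R\setminus(A^0_a\cup A^1_a)$ relevant if it contains $0$ or has one endpoint in each of the two sets. Their endpoints form a locally finite set, since an accumulation point would lie in $A^0_a\cap A^1_a$. Consider a switch that turns $a$ on. Either the trajectory has stayed in the component containing $0$ until that time, or it has crossed a relevant component since its last visit to $A^0_a$. In both cases, the switch occurs at an endpoint of a relevant component. The same holds for switches that turn $a$ off. These endpoints and $\delta\Z$, marked by membership, form the required marked line.

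\emph{The verdict for one word.}
Let a marked line represent $\D$. The successive distinct points $p_i$ visited by $X$ form a nearest-neighbor Markov chain on $\Z$. Both moves have positive probability by (N), and position $0$ is visited infinitely often by (R). Take a deterministic parity automaton for $\varphi$ with state set $Q$. Add to the chain the current letter and the automaton state, which reads the initial letter and then advances only when the letter changes. We obtain a Markov chain on $\Z\times\Sigma\times Q$ whose transition graph is determined by the word through local rules.

Almost surely, the finite set $\{0\}\times\Sigma\times Q$ is visited infinitely often. Hence, almost surely the chain enters a closed communicating class and takes each of its transitions infinitely often. Call a class accepting in either of two cases:
\begin{itemize}
\item the letter changes inside the class, and the automaton states in the class satisfy the parity condition;
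\item the letter $h$ and the automaton state $q$ are constant in the class, and $hhh\cdots$ is accepted from $q$.
\end{itemize}
Every closed class that is reachable in the graph is entered with positive probability. Thus, $p_0(\D,\varphi)=1$ exactly when every reachable closed communicating class is accepting.

\emph{All words.}
Subsets of $\Z\times\Sigma\times Q$ are finite tuples of subsets of $\Z$, so the last condition is an MSO property of the word. Quantifying over the words of marked lines gives an MSO sentence that is true exactly when $\varphi$ is $\rho$-valid. The sentence does not depend on the SDE, and its truth is decidable by (F7).
\end{IEEEproof}

\end{document}
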